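# GradMA-T: Gradient-Memory Projection Steers Federated Learning to the Tukey Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated learning (FL) method GradMA counters forgetting by projecting the server's update onto the directions to which no remembered worker objects. Its convergence rate was derived under the assumption that this projection is negligible. We ask which model the projection selects when that assumption is dropped.

We consider smooth non-convex losses whose heterogeneity has rank $r$, as under label skew with $r+1$ classes. If the memory holds the $m$ most recent participants, the answer is an approximate *Tukey median* of the workers. The iterates become nearly Pareto stationary for all coalitions containing a fraction $1-\alpha+\epsilon$ of the workers at once. Here $\alpha$ is essentially the depth of the Tukey median, and $\epsilon$ has order $r\log(m/r)/m$. A matching lower bound shows that this order is exact. A variant that tolerates some objections reaches such points in polynomially many rounds. Finally, GradMA's own eviction rule destroys the effect once the memory exceeds the cohort size, because it almost surely gives a fixed group of workers a permanent veto.

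## 1. Introduction

In cross-device FL, a server trains one model for $N$ workers but hears from only a cohort of $S$ of them in each round. GradMA, due to Luo, Li, Lan and Gao [1], stores accumulated updates of up to $m$ workers. Before each step it solves a quadratic program (QP) that makes the step non-negatively correlated with every stored vector. Each remembered worker therefore holds a veto.

The analysis in [1] bounds the gradient of the *average* loss in terms of the distance by which the QP moves the update. A rate follows when this distance is assumed to be small. However, the data determine that distance. When workers conflict, the QP may cancel the whole update. This raises the question studied here: **whose loss does a rotating group of veto holders minimize?**

One dimension suggests the answer. Let a worker with target $b$ have loss $(x-b)^2/2$, and draw $S$ targets independently from a continuous law. Without momentum, the model moves only if all $S$ targets lie on the same side of it. The expected step is proportional to

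$$\Pr(b>x)^{S-1}\,\mathbb E(b-x)_+-\Pr(b<x)^{S-1}\,\mathbb E(x-b)_+ .$$

For $S=1$ this vanishes at the mean. For large $S$, the number of workers on each side outweighs the size of their gradients, and the zero approaches the median.

We prove that the effect persists in every dimension, for non-convex losses, and with momentum and stale memory. The median that appears is Tukey's. Our contributions are as follows.

- We prove convergence of GradMA's server update under recency-based memory, with no assumption on the projection error. The guarantee holds for every sufficiently large coalition of workers (Theorem 1, Corollaries 1 and 2).
- We show that the resulting loss of depth, of order $r\log(m/r)/m$, is exact for this update (Theorem 2).
- We give a variant whose number of rounds is polynomial and does not depend on $N$ or the model dimension (Corollary 3).
- We show that the memory reduction strategy of [1] freezes $m-S$ of its slots, which can hold the model at an extreme quantile forever (Theorem 3).

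## 2. Related Work

**Conflict-Avoiding Aggregation.** The QP comes from GEM [2]. Related common-descent rules include MGDA [3], its federated versions [4, 5] and Jacobian descent [6]. Sampling is known to bias such rules [7], and later work designs corrections for the bias [8]. See [9] for a recent account.

The standard non-convex guarantee in this literature is Pareto stationarity. In the example above, this only places the model between the smallest and largest target. FedPCD [10] obtains a stronger conclusion under an alignment condition that makes every worker's gradient vanish. We allow the conflict between workers to persist, and we identify where the sampling bias leads. We know of no earlier depth guarantee for these rules.

**Depth and Voting.** Halfspace depth is due to Tukey [11]; see also [12]. Mizera [13] applied it to gradients, and our stationarity measure is a quantitative form of his tangent depth. Robust aggregation [16] computes a median of the updates explicitly, which the algorithm studied here never does.

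Kramer [17] showed that vote-maximizing proposals approach the minmax set under Euclidean preferences. Grandmont [18] and Caplin and Nalebuff [19] studied preferences that are affine in a voter's type, for which a deep type agrees with every large coalition. Our Lyapunov function rests on their idea.

The probability that a random convex hull misses a point was studied by Wendel [14] and related to depth by Hayakawa, Lyons and Oberhauser [15]. Lemma A.5 adapts a standard facet-counting estimate of this kind.

**Eviction Rules.** The memory reduction strategy of [1] is a form of in-cache least-frequently-used eviction, whose weaknesses are familiar from web caching [20]. We determine its effect when cached items hold vetoes.

## 3. Preliminaries

Worker $i\in[N]$ has loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_i f_i$. For $0<p\le1$, define

$$\Gamma_p(x)=\max_{\substack{A\subseteq[N]\\|A|\ge pN}}\ \max_{\|u\|\le1}\ \min_{i\in A}\langle u,\nabla f_i(x)\rangle .$$

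This is the best rate of improvement that some coalition of $pN$ workers can secure for all its members. The usual measure of Pareto stationarity is $\Gamma_1$. The requirement $\Gamma_p\approx0$ becomes stronger as $p$ decreases.

Given $b_1,\dots,b_N\in\mathbb R^r$, the *depth* of $b\in\mathbb R^r$ is

$$\operatorname{dep}(b)=\min_{\|\theta\|=1}\frac1N\,\#\{i:\langle\theta,b_i-b\rangle\le0\}.$$

Write $\mathcal R_a=\{b:\operatorname{dep}(b)\ge a\}$. A *Tukey median* is a point of maximal depth $\alpha^\star$. The centerpoint theorem states that $\alpha^\star\ge1/(r+1)$ [12]. In contrast, the mean can have depth $1/N$.

## 4. Proposed Approach: GradMA-T

The following scheme contains GradMA's server update. We divide worker updates by $\eta_lI$, where $\eta_l$ is the local learning rate and $I$ the number of local steps. In the notation of [1], our step size is then $\eta=\eta_g\eta_lI$.

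> **Algorithm 1: GradMA-T**
>
> **Input:** step size $\eta$, control parameters $\beta_1,\beta_2\in[0,1)$, cohort size $S$, window length $W$, and tolerance $0\le k<m$, where $m=SW$. If $W>1$, require $\beta_2>0$.
>
> Set $v_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Draw a uniform $S$-subset $\mathcal S_t\subseteq[N]$, independently of the past. Collect its reports $g_t^{(i)}$ and their mean $\bar g_t$.
> 2. Let the *window* $\mathcal W_t$ list the members of the last $W$ cohorts, with repetitions. Delete the memory columns of workers outside it.
> 3. Multiply each remaining column by $\beta_2$. For $i\in\mathcal S_t$, add $g_t^{(i)}$ to the column $D[i]$, treating a missing column as zero.
> 4. Let $K_t=\{v:\langle v,D[i]\rangle<0\text{ for at most }k\text{ entries }i\text{ of }\mathcal W_t\}$.
> 5. If $t<W-1$, set $v_t=0$. Otherwise let $v_t$ be a point of $K_t$ nearest to $\beta_1v_{t-1}+\bar g_t$.
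> 6. Set $x_{t+1}=x_t-\eta v_t$.

For $k=0$, step 5 is exactly the QP of [1]. If also $W=1$, Algorithm 1 is the unmodified server-side method **GradMA-S** of [1] with $m=S$. It also covers GradMA-S with $\beta_2=0$ and any memory size, since the memory update in [1] then zeroes all inactive columns.

Taking $W>1$ replaces frequency-based eviction by recency-based eviction. Taking $k>0$ allows the server to overrule $k$ objections.

## 5. Convergence Results for GradMA-T

**Assumption 1** (Rank-$r$ heterogeneity). There are differentiable functions $F_0,\dots,F_r$ and *types* $b_i\in\mathbb R^r$ such that $f_i=f_{b_i}$, where $f_b=F_0+\sum_{c=1}^r b^{(c)}F_c$.

**Assumption 2** (Smoothness). Each $f_i$ is $L$-smooth and satisfies $\|\nabla f_i\|\le G$.

**Assumption 3** (Deep ball). For some $\alpha,w>0$, the region $\mathcal R_\alpha$ contains the closed ball $\mathcal B$ of radius $w$ about a point $b^\circ$. Types are scaled so that $\|b_i-b^\circ\|\le1$. The function $\Psi=f_{b^\circ}$ satisfies $\Delta:=\Psi(x_0)-\inf\Psi<\infty$.

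**Assumption 4** (Reports). We have $\|g_t^{(i)}\|\le G$ and $\|g_t^{(i)}-\nabla f_i(x_t)\|\le\zeta$.

Assumption 1 holds for the population losses of any model under label skew with $r+1$ classes. The type is then the vector of class proportions. The algorithm never sees the types.

Assumption 3 implies $\alpha\le1/2$ and $w\le1$. If the types are in general position, a deep ball exists about any Tukey median with $\alpha=\alpha^\star-r/N$, because every sufficiently thin slab contains at most $r$ types.

Assumption 4 holds with $\zeta=0$ for one exact gradient step, and with $\zeta=\eta_lILG$ for $I$ such steps.

The analysis compares two events for a full window.

- The window is *covering* if, after any $k$ entries are deleted, the convex hull of the remaining types contains $\mathcal B$. Let $q$ be the probability that it is not covering.
- For a fixed set $A$ of $\lceil pN\rceil$ workers, the window *favors* $A$ if its newest cohort lies in $A$ and at most $k$ of its entries lie outside $A$. Let $\phi$ be the probability of this event.

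**Theorem 1.** *Let Assumptions 1–4 hold. Put $\lambda=w(1-\beta_1)$ and $\tau=W+\beta_2/(1-\beta_2)^2$. If $\eta\le\lambda/(2L\tau)$ and $\phi>0$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma_p(x_t)^2\le\frac1\phi\left(\frac{80\Delta}{\eta\lambda T}+\frac{330\zeta^2}{\lambda^2}\right)+\frac{80G^2}{\lambda^2}\cdot\frac q\phi .$$

Both $q$ and $\phi$ may be exponentially small. With exact reports, only their ratio matters in the long run. The proofs for this section are in Appendix A. In the corollaries, $0<\epsilon\le\alpha$ and $p=1-\alpha+\epsilon$.

**Corollary 1** (GradMA's QP). *In Theorem 1, let $k=0$, $N\ge4S$ and $m\ge r$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma_p(x_t)^2\le3^m\left(\frac{80\Delta}{\eta\lambda T}+\frac{330\zeta^2}{\lambda^2}\right)+\frac{160G^2}{\lambda^2}\left(\frac{17m}r\right)^re^{-\epsilon m}.$$

*In particular, for $\zeta=0$ the limit superior as $T\to\infty$ is at most $\delta^2$ whenever*

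$$\epsilon\ge\frac{r\log(17m/r)+\log\big(160G^2/(\lambda\delta)^2\big)}m .$$

The first term also vanishes under the learning rates prescribed in [1], for which $\eta$ and $\zeta$ have order $T^{-1/2}$. For $p=1$ we have $\phi=1$, so the factor $3^m$ can be dropped. With exact reports, ordinary Pareto stationarity is thus reached at rate $O(1/T)$, up to a sampling error exponentially small in $m$.

The next corollary identifies the loss being minimized.

**Corollary 2** (Tukey median). *Let Assumptions 1 and 3 hold, and suppose that $J(x)=[\nabla F_1(x),\dots,\nabla F_r(x)]$ satisfies $J(x)^\top J(x)\succeq\kappa^2\mathrm{Id}$ with $\kappa>0$. Let $b(x)$ minimize $\|\nabla f_b(x)\|$ over $b$. Then*

$$\|\nabla f_{b(x)}(x)\|\le\Gamma_p(x),\qquad \operatorname{dist}\big(b(x),\mathcal R_{\alpha-\epsilon}\big)\le\frac{\Gamma_p(x)}{\kappa w}.$$

*Moreover, with $\bar b=\frac1N\sum_i b_i$,*

$$\|\nabla f(x)\|\ge\kappa\operatorname{dist}(\bar b,\mathcal R_{\alpha-\epsilon})-\Gamma_p(x)/w .$$

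Under this rank condition, a typical iterate is nearly stationary for a type of nearly maximal depth. If the mean type is shallow and $m$ is large, then $\|\nabla f\|$ stays away from zero on average. The small projection error required by Corollary 1 of [1] cannot hold in that case.

No algorithm can improve the threshold $1-\alpha^\star$ in general. For $f_b(x)=h(x)-\langle b,x\rangle$, the equation $\Gamma_p(x)=0$ is equivalent to $\operatorname{dep}(\nabla h(x))>1-p$.

As an example, the mean of a log-concave law has depth at least $1/e$ [19]. This covers Dirichlet class proportions with concentration parameter at least $1$. For large $N$, $m$ and $T$, a typical iterate then admits no appreciable first-order improvement on which 64% of the workers agree.

Exponential waiting times are inherent when $k=0$. In the introductory example, a point of depth $a$ moves with probability at most $2(1-a)^m$. Tolerating objections removes this delay.

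**Corollary 3** (Polynomially many rounds). *In Theorem 1, let $S=1$, $m\ge4r/\epsilon$, $k=\lceil(\alpha-\epsilon)m\rceil$, $\beta_2=1/2$ and $\eta=\lambda/(2L\tau)$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma_p(x_t)^2\le\frac1{\lambda^2}\left[\frac{640(m+2)L\Delta}T+1320\zeta^2+640G^2\left(\frac{em}r\right)^re^{-\epsilon^2m/2}\right].$$

For $\delta\le G$, this bound is $O(\delta^2)$ when $\zeta\le\lambda\delta$, for suitable

$$m=O\!\left(\frac{r\log(1/\epsilon)+\log(G/(\lambda\delta))}{\epsilon^2}\right),\qquad T=\left\lceil\frac{mL\Delta}{\lambda^2\delta^2}\right\rceil.$$

Each round needs a single upload. The server must know a valid $\alpha$, and its projection is now the best of up to $\binom mk$ QPs.

## 6. Worst-Case Study

### 6.1 Tightness of the Depth Guarantee

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $r\ge16$, $m\ge C_0r$ and*

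$$\epsilon=\frac{r\log(m/r)}{96m}.$$

*There are convex losses and an initial point satisfying Assumptions 1–4 with $d=r$, $L=1$, $G=2$, $\zeta=0$, $w=m^{-7}/2$ and $\alpha=1/3-\epsilon/2$, such that GradMA-S with $S=m$, $\beta_1=0$ and any $\eta\in(0,1]$ satisfies*

$$\Pr\big[\Gamma_{1-\alpha+\epsilon}(x_t)\ge m^{-4}\text{ for all }t\big]\ge0.9 .$$

Note that $(m/r)^r\ge m$. So for $m/r$ large, replacing this $\epsilon$ by a sufficiently large constant multiple makes the limit in Corollary 1 smaller than any prescribed power of $1/m$. The worst-case loss of depth is therefore $\Theta(r\log(m/r)/m)$, including the logarithm.

In the construction, a smaller coalition defeats a larger one because it can agree along many different directions. The proof is in Appendix B.

### 6.2 Effects of the Original Memory Reduction Strategy

In [1], each stored worker has a counter of its participations since it last entered the memory. When a slot is needed, the inactive worker with the smallest counter is evicted. We assume that ties are broken without reference to the losses or the model.

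**Theorem 3.** *Run GradMA-S with this rule, $S+2\le m\le N-S$ and $\beta_2\in(0,1)$.*

*(a) Almost surely, some set $\mathcal C$ of $m-S$ workers eventually stays in memory forever.*

*(b) Let $d=1$, $\zeta=0$, $x_0=N+1$ and $f_i'(x)=\operatorname{clip}_{[0,N+1]}(x)-b_i$, where $(b_i)$ is a uniformly random permutation of $1,\dots,N$. Put $b^\dagger=\max_{i\in\mathcal C}b_i$. Then*

$$\mathbb E\,b^\dagger=(N+1)\left(1-\frac1{m-S+1}\right),\qquad\lim_{\eta\to0}\Pr\big[x_t>b^\dagger-1\text{ for all }t\big]=1 .$$

On this instance the two eviction rules use additional memory in opposite ways. A longer window brings the model toward the median. A larger frequency-based memory holds it closer to the most extreme worker. The proof is in Appendix C.

## 7. Conclusions

GradMA's server projection changes the objective of training. With rotating memory and rank-$r$ heterogeneity, it selects an approximate Tukey median of the workers, with worst-case loss of depth $\Theta(r\log(m/r)/m)$. With frequency-based memory, a permanent group of workers can stop it far from the median.

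These results concern the server side only, and we report no experiments. For $k=0$ and $p<1$, our bound needs exponentially many rounds and exponentially small report errors in $m$. The tolerant variant avoids both requirements at the cost of server computation.

## References

1. K. Luo, X. Li, Y. Lan, M. Gao. GradMA: A gradient-memory-based accelerated federated learning with alleviated catastrophic forgetting. *CVPR*, 2023.
2. D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.
3. J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* 350, 2012.
4. Z. Hu, K. Shaloudegi, G. Zhang, Y. Yu. Federated learning meets multi-objective optimization. *IEEE Trans. Netw. Sci. Eng.* 9, 2022.
5. H. Yang, Z. Liu, J. Liu, C. Dong, M. Momma. Federated multi-objective learning. *NeurIPS*, 2023.
6. P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. Preprint, 2024.
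7. S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.*, 2021.
8. H. Fernando et al. Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*, 2023.
9. L. Jiang et al. A tutorial on multi-objective optimization for modern machine learning. arXiv:2612.45749.
10. Y. Irshaid, D. Varam, M. I. AlHajri. FedPCD: Priority-constrained federated aggregation. arXiv:2610.13508.
11. J. W. Tukey. Mathematics and the picturing of data. *Proc. ICM*, 1975.
12. D. Donoho, M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1992.
13. I. Mizera. On depth and deep points: A calculus. *Ann. Statist.* 30, 2002.
14. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
15. S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.
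16. K. Pillutla, S. Kakade, Z. Harchaoui. Robust aggregation for federated learning. arXiv:1912.13445.
17. G. H. Kramer. A dynamical model of political equilibrium. *J. Econ. Theory* 16, 1977.
18. J.-M. Grandmont. Intermediate preferences and the majority rule. *Econometrica* 46, 1978.
19. A. Caplin, B. Nalebuff. Aggregation and social choice: A mean voter theorem. *Econometrica* 59, 1991.
20. L. Breslau, P. Cao, L. Fan, G. Phillips, S. Shenker. Web caching and Zipf-like distributions: Evidence and implications. *INFOCOM*, 1999.

# Appendix

## A. Convergence Proof of GradMA-T

Set $v_t=0$ for $t<0$. Unmarked sums run over the $T$ rounds $W-1\le t\le T+W-2$. Write $V=\sum\|v_t\|^2$, and define

$$Y_t=\sum_{j\ge1}a_j\|v_{t-j}\|,\qquad a_j=\begin{cases}1,&j<W,\\ \beta_2^{\,j-W+1}/(1-\beta_2),&j\ge W.\end{cases}$$

Since $\sum_{j\ge1}a_j=\tau-1$, Minkowski's inequality gives

$$\sum Y_t^2\le(\tau-1)^2V.\tag{1}$$

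**Lemma A.1.** *Let $v$ be a point nearest to $z$ in a closed, possibly non-convex, cone $K$. Then $\langle v,z\rangle=\|v\|^2$. Moreover, $\langle u,z\rangle\le\|v\|$ for every $u\in K$ with $\|u\|\le1$.*

*Proof.* The function $s\mapsto\|z-sv\|^2$ on $s\ge0$ is minimized at $s=1$. This gives the identity, and hence $\|z-v\|^2=\|z\|^2-\|v\|^2$. If $s=\langle u,z\rangle>0$, then $su\in K$ and $\|z-su\|^2\le\|z\|^2-s^2$. Thus $s\le\|v\|$. ∎

**Lemma A.2.** *In round $t$, the column of each $i\in\mathcal W_t$ is a positive multiple of a vector $\hat D_t[i]$ with*

$$\|\hat D_t[i]-\nabla f_i(x_t)\|\le\zeta+\eta LY_t .$$

*Proof.* The column is a sum of terms $\beta_2^ng_{t-n}^{(i)}$ over a set of ages $n$, the least of which is some $n_0\le W-1$. Divide by the sum of the coefficients. The resulting weight of age $n$ is at most $\beta_2^{n-n_0}$, so the ages $n\ge j$ have total weight at most $a_j$. Now average the bounds

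$$\|g_{t-n}^{(i)}-\nabla f_i(x_t)\|\le\zeta+\eta L\sum_{j=1}^n\|v_{t-j}\|$$

with these weights. ∎

**Lemma A.3.** *Under the hypotheses of Theorem 1,*

$$\mathbb EV\le\frac{8\Delta}{\eta\lambda}+\frac{T(32\zeta^2+8G^2q)}{\lambda^2}.$$

*Proof.* Points of positive depth lie in the convex hull of the types. Hence every $f_b$ with $b\in\mathcal B$ is $L$-smooth and has gradient bounded by $G$.

Fix $t\ge W-1$. Let $\bar b_t$ be the mean type of $\mathcal S_t$, and put

$$b'=b^\circ-w(\bar b_t-b^\circ)\in\mathcal B .$$

Because $f_b$ is affine in $b$, we have $(1+w)\Psi=wf_{\bar b_t}+f_{b'}$.

If the window is covering, then $b'$ is a convex combination of the types of entries satisfying $\langle v_t,D[i]\rangle\ge0$. Lemma A.2 gives

$$\langle v_t,\nabla f_{b'}(x_t)\rangle\ge-(\zeta+\eta LY_t)\|v_t\| .$$

Otherwise the left side is at least $-G\|v_t\|$. Let $\chi_t$ indicate that the window is not covering. Using $\|\nabla f_{\bar b_t}(x_t)-\bar g_t\|\le\zeta$ and $w\le1$, we obtain

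$$(1+w)\langle v_t,\nabla\Psi(x_t)\rangle\ge w\langle v_t,\bar g_t\rangle-(2\zeta+G\chi_t+\eta LY_t)\|v_t\|.\tag{2}$$

By Lemma A.1,

$$\sum\langle v_t,\bar g_t\rangle=V-\beta_1\sum\langle v_t,v_{t-1}\rangle\ge(1-\beta_1)V.$$

Smoothness of $\Psi$ and telescoping give

$$\sum\langle v_t,\nabla\Psi(x_t)\rangle\le\frac\Delta\eta+\frac{\eta L}2V.$$

Sum (2), and use $\sum Y_t\|v_t\|\le(\tau-1)V$, which follows from (1). The result is

$$\begin{aligned}(\lambda-\eta L\tau)V&\le\frac{2\Delta}\eta+\sum(2\zeta+G\chi_t)\|v_t\|\\&\le\frac{2\Delta}\eta+\frac\lambda4V+\frac1\lambda\sum(8\zeta^2+2G^2\chi_t).\end{aligned}$$

Finally use $\eta L\tau\le\lambda/2$ and $\mathbb E\chi_t=q$. ∎

**Lemma A.4.** *Under the hypotheses of Theorem 1,*

$$\phi\sum_{t=0}^{T-1}\mathbb E\,\Gamma_p(x_t)^2\le10\,\mathbb EV+10\zeta^2T.$$

*Proof.* Choose $u$ and $A$ attaining $\Gamma_p(x_t)$, with $|A|=\lceil pN\rceil$. They depend only on rounds before $t$. Put $s=t+W-1$, and let $E_t$ be the event that $\mathcal W_s$ favors $A$. This window consists of the cohorts of rounds $t,\dots,s$. So $E_t$ has conditional probability $\phi$ given the earlier rounds.

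Suppose that $E_t$ occurs. Since $\|x_s-x_t\|\le\eta Y_s$, Lemma A.2 shows that each entry $i\in A$ of $\mathcal W_s$ satisfies

$$\langle u,\hat D_s[i]\rangle\ge\Gamma_p(x_t)-\zeta-2\eta LY_s .$$

If the right side is non-negative, then $u\in K_s$. Lemma A.1 and $\mathcal S_s\subseteq A$ then give

$$\|v_s\|\ge\langle u,\beta_1v_{s-1}+\bar g_s\rangle\ge\Gamma_p(x_t)-\zeta-\eta LY_s-\|v_{s-1}\|.$$

Whichever sign occurs, we conclude that

$$\Gamma_p(x_t)\mathbf 1_{E_t}\le\|v_s\|+\|v_{s-1}\|+2\eta LY_s+\zeta .$$

By Minkowski's inequality, (1) and $2\eta L\tau\le1$,

$$\sum_{t=0}^{T-1}\Gamma_p(x_t)^2\mathbf 1_{E_t}\le\big(3\sqrt V+\zeta\sqrt T\big)^2\le10V+10\zeta^2T.$$

Take expectations. ∎

Lemmas A.3 and A.4 together prove **Theorem 1**.

**Lemma A.5.** *In the setting of Corollary 1,*

$$\phi\ge3^{-m},\qquad q/\phi\le2(17m/r)^re^{-\epsilon m}.$$

*In the setting of Corollary 3,*

$$\phi\ge1/4,\qquad q\le2(em/r)^re^{-\epsilon^2m/2}.$$

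*Proof.* Order each cohort at random, so that the window has $m$ positions. For every proper affine subspace of $\mathbb R^r$, fix a hyperplane containing it. Any $r$ positions then determine a hyperplane through their types, and so two closed halfspaces.

Suppose that the window is not covering. Then some $m-k\ge r$ entries have a convex hull that does not contain $\mathcal B$. We claim that one of the halfspaces just described contains this hull and misses a point of $\mathcal B$. If the hull is full-dimensional, choose $r$ positions spanning a facet that separates it from such a point. Otherwise choose $r$ positions spanning its affine hull, and a side that misses a point of $\mathcal B$.

The missed point has depth at least $\alpha$. Hence one of the $2\binom mr$ halfspaces, say $H$, contains at most $(1-\alpha)N$ workers and all but $k$ entries of the window. We take a union bound over the positions and the side.

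*The setting of Corollary 1.* Let $n=\lceil pN\rceil\ge N/2$. Reveal the $r$ chosen positions first, followed by the others. When the $\ell$-th position is revealed, let $j_\ell$ count the previously revealed positions in its cohort. Then

$$\phi=\prod_{\ell=1}^m\frac{n-j_\ell}{N-j_\ell}.$$

Each factor is at least $1/3$, because $j_\ell\le N/4$. This proves $\phi\ge3^{-m}$.

Condition on the first $r$ entries, which lie in $H$. If $H$ contains $h\le(1-\alpha)N$ workers, the probability that it contains all the remaining entries is

$$\prod_{\ell>r}\frac{(h-j_\ell)_+}{N-j_\ell}\le\left(\frac{1-\alpha}p\right)^{m-r}3^r\phi\le6^re^{-\epsilon m}\phi .$$

The last step uses $1/2\le(1-\alpha)/p\le e^{-\epsilon}$. Now use $\binom mr\le(em/r)^r$ and $6e<17$.

*The setting of Corollary 3.* Here the entries are independent. The newest lies in $A$ with probability at least $1/2$. The number of other entries outside $A$ is binomial with mean at most $k$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$. Hence $\phi\ge1/4$.

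The union bound gives $q\le2\binom mr\Pr[\mathrm{Bin}(m-r,\alpha)\le k]$. Since

$$\alpha(m-r)-k\ge\epsilon m-r/2-1\ge\epsilon m/2,$$

Hoeffding's inequality completes the proof. ∎

Substituting these bounds into Theorem 1 proves **Corollaries 1 and 3**.

*Proof of Corollary 2.* Write $\Gamma=\Gamma_p(x)$, $J=J(x)$ and $z=\nabla f_{b(x)}(x)$. Then $J^\top z=0$ and

$$\nabla f_i(x)=z+J(b_i-b(x)).$$

If $z\ne0$, testing the direction $z/\|z\|$ shows that $\|z\|\le\Gamma$.

Put $\varrho=\Gamma/\kappa$. For a unit vector $\theta$, the direction $u=\kappa J(J^\top J)^{-1}\theta$ has norm at most $1$ and satisfies $\langle u,\nabla f_i(x)\rangle=\kappa\langle\theta,b_i-b(x)\rangle$. By the definition of $\Gamma$, more than $(\alpha-\epsilon)N$ types therefore satisfy

$$\langle\theta,b_i\rangle\le\langle\theta,b(x)\rangle+\varrho.\tag{3}$$

By Assumption 3, at least $\alpha N$ types satisfy

$$\langle\theta,b_i\rangle\le\langle\theta,b^\circ\rangle-w.\tag{4}$$

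Let $b'=(wb(x)+\varrho b^\circ)/(w+\varrho)$. The number $\langle\theta,b'\rangle$ is a convex combination of the right sides of (3) and (4), so it is at least the smaller one. As $\theta$ was arbitrary, $b'\in\mathcal R_{\alpha-\epsilon}$.

Taking $\theta$ along $b^\circ-b(x)$ in (3) gives $\|b^\circ-b(x)\|\le1+\varrho$. Thus

$$\|b'-b(x)\|\le\frac{\varrho(1+\varrho)}{w+\varrho}\le\frac\varrho w .$$

Finally, orthogonality gives $\|\nabla f(x)\|\ge\kappa\|\bar b-b(x)\|$. The last claim follows from the triangle inequality. ∎

## B. Proof of Theorem 2

Throughout, $C_0$ is a sufficiently large absolute constant. Put

$$\ell=r\log(m/r),\qquad s=2\epsilon=\frac\ell{48m},\qquad\nu=m^{-4},\qquad\sigma=m^{-1}.$$

Then $1/m\le s\le1/100$. Let $\xi$ be uniform on the unit sphere of $\mathbb R^{r-1}$. For a unit vector $\theta$, the variable $\langle\theta,\xi\rangle$ is symmetric with density at most $\sqrt m$.

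Draw a type $b\in\mathbb R\times\mathbb R^{r-1}$ as follows.

| Group | Probability | Type $b$ | $z=b-(2\nu,0)$ |
|---|---|---|---|
| right | $1/3-s$ | $(1,\sigma\xi)$ | $(1-2\nu,\sigma\xi)$ |
| swing | $s$ | $(\nu,\sigma\xi)$ | $(-\nu,\sigma\xi)$ |
| cloud | $2/3$ | $(-\nu,\xi)$ | $(-3\nu,\xi)$ |

Let $f_b(x)=h(x^{(1)})-\langle b,x\rangle$, where $h(0)=0$ and $h'=2\nu\operatorname{clip}_{[-1,1]}$. These losses are convex and satisfy Assumption 2 with $L=1$ and $G=2$. With $b^\circ=0$, we have $\Psi\ge0$. Wherever $x^{(1)}\ge1$, the negative gradient of $f_b$ is the constant vector $z$.

**Lemma B.1.** *Every unit vector $(a,\theta)$ satisfies $\Pr[\langle(a,\theta),b\rangle\ge m^{-7}]\ge1/3$.*

*Proof.* There are four cases.

1. If $a<-m^{-2}$, every cloud type with $\langle\theta,\xi\rangle\ge0$ qualifies.
2. If $a>m^{-2}$ and $\sigma\|\theta\|\le a\nu/2$, every right or swing type qualifies.
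3. If $a>m^{-2}$ and $\sigma\|\theta\|>a\nu/2$, every type with $\langle\theta,\xi\rangle\ge4\sigma\|\theta\|$ has inner product at least $a\nu$, and so qualifies.
4. If $|a|\le m^{-2}$, then $\|\theta\|\ge1/2$. Every type with $\langle\theta,\xi\rangle\ge4\sigma\|\theta\|$ has inner product at least $2m^{-2}-|a|$, and so qualifies.

The first two cases give probability at least $1/3$. The last two give at least $1/2-4/\sqrt m\ge1/3$. ∎

Let $z_1,\dots,z_m$ be independent copies of $z$, with mean $\bar z$. Let $y$ be the projection of $\bar z$ onto

$$K=\{u:\langle u,z_i\rangle\ge0\text{ for all }i\}.$$

Such a cohort moves the model by $\eta y$, and $\|y\|\le2$.

**Lemma B.2.** $\Pr[y^{(1)}<0]\le2(2/3)^me^{\ell/24}$.

*Proof.* Let $K'=K\cap\{u^{(1)}\le0\}$, and consider the convex cone

$$Q=\{(a,\theta):\sigma\|\theta\|\le-a/2\}.$$

Every nonzero vector in $Q$ violates the constraint of every right worker. So if $y^{(1)}<0$ and $K'\subseteq Q$, the cohort has no right worker. This has probability $(2/3+s)^m\le(2/3)^me^{\ell/24}$.

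Almost surely the vectors $\xi_i$ span $\mathbb R^{r-1}$, so $K'$ is pointed. If $K'\not\subseteq Q$, it has an extreme ray $(a,\theta)$ with $a\le0$ and $|a|<2\sigma\|\theta\|$. This ray is determined by a sign and by $r-1$ of the $m+1$ constraints.

From the table, a worker of any group can accept such a ray only if $\langle\theta,\xi\rangle\ge-2\nu\|\theta\|$. For an independent worker, this has probability at most $0.6$. Therefore

$$\Pr[K'\not\subseteq Q]\le2\binom{m+1}{r-1}0.6^{\,m-r+1}\le(2/3)^m,$$

where the last step uses $m\ge C_0r$. ∎

**Lemma B.3.** $\Pr[y^{(1)}\ge1/(2m)]\ge\frac14(2/3)^me^{\ell/6}$.

*Proof.* For a unit vector $\theta$, let $E_\theta$ be the event that the cohort contains a right worker, and that every member outside the right group is a cloud worker with $\langle\theta,\xi\rangle\ge m^{-2}$.

Suppose that $E_\theta$ occurs. By QP duality, $y=\bar z+\sum_i\mu_iz_i$ with $\mu_i\ge0$. Also $\|y-\bar z\|\le\|\bar z\|\le2$. The vector $(1,\theta)$ has non-negative inner product with each right $z_i$, and inner product at least $m^{-2}/2$ with each cloud $z_i$. Pairing it with $y-\bar z$ shows that the cloud multipliers sum to at most $6m^2$. Hence

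$$y^{(1)}\ge\frac1m-3\nu-18\nu m^2\ge\frac1{2m}.$$

It remains to bound the probability of a union of these events. Since $s\ge1/m$,

$$\Pr[E_\theta]\ge(2/3-2s)^m-3^{-m}\ge\tfrac12(2/3)^me^{-\ell/12}.$$

Put $\varrho=\sqrt{r/m}$. If $\|\theta-\theta'\|\ge\varrho$, the two corresponding hemispheres intersect in measure at most $1/2-\varrho/(2\pi)$. Since $m\ge C_0r$, it follows that

$$\Pr[E_\theta\cap E_{\theta'}]\le(2/3)^me^{-\varrho m/(2\pi)}\le(2/3)^me^{-\ell}.$$

The sphere contains a $\varrho$-separated set of at least $\varrho^{-(r-2)}\ge e^{\ell/4}$ points. To see this, take a maximal separated subset of the unit ball of $\mathbb R^{r-2}$, compare volumes, and lift it to a hemisphere. Keep $M=\lceil e^{\ell/4}\rceil$ of these points. Bonferroni's inequality gives

$$\Pr\Big[\bigcup_\theta E_\theta\Big]\ge\frac M2(2/3)^m\big(e^{-\ell/12}-e^{-3\ell/4}\big)\ge\tfrac14(2/3)^me^{\ell/6}.$$

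This proves the lemma. ∎

*Proof of Theorem 2.* Lemmas B.2 and B.3 give

$$\mathbb E\,y^{(1)}\ge(2/3)^m\left(\frac{e^{\ell/6}}{8m}-4e^{\ell/24}\right)>0,$$

because $e^{\ell/8}=(m/r)^{r/8}\ge(m/r)C_0^{r/16}>32m$.

Now draw $N$ independent types and let $N\to\infty$. Halfspace frequencies converge uniformly, by the Vapnik–Chervonenkis theorem. The average of $y^{(1)}$ over all $m$-subsets is a bounded U-statistic, so it converges in probability to $\mathbb E\,y^{(1)}$. We can therefore fix a finite population with three properties:

- the ball of radius $m^{-7}$ about $0$ has depth at least $1/3-\epsilon/2$, by Lemma B.1;
- swing and cloud workers form a fraction at least $2/3+3\epsilon/2=1-\alpha+\epsilon$;
- a uniformly drawn cohort has $\mathbb E\,y^{(1)}>0$.

Halving the types and doubling $F_1,\dots,F_r$ gives Assumption 3 with $w=m^{-7}/2$.

As long as $x_t^{(1)}\ge1$, all gradients are constant and each memory column is a positive multiple of its worker's gradient. The first coordinate thus follows $\eta$ times a random walk with positive drift. The infimum of that walk is almost surely finite, so it exceeds some $-R$ with probability at least $0.9$.

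Start at $x_0^{(1)}=1+R$. On this event, $x_t^{(1)}\ge1$ for all $t$. Every swing and cloud worker then has first partial derivative at least $\nu=m^{-4}$, which proves the theorem. ∎

## C. Proof of Theorem 3

*Proof of (a).* Let $n=m-S$. Almost surely the memory becomes full. After each subsequent round it consists of the cohort and the $n$ inactive members with the largest counters. Sort the counters as $c_1\ge\dots\ge c_m$.

An evicted worker leaves behind $n$ members with counters at least as large as its own. Thus $c_n$ never decreases, and no worker whose counter exceeds $c_{n+1}$ is evicted in the next round. Consequently

$$\Phi=nc_n+\#\{j:c_j>c_n\}$$

never decreases. It increases whenever a designated worker with counter $c_n$ is sampled, which has conditional probability $S/N$. Hence $c_n$ grows at least linearly, almost surely.

In contrast, $c_{n+1}$ increases by at most one per round. It returns to $1$ whenever the cohort is disjoint from the memory. Since $N-m\ge S$, this has conditional probability at least $1/\binom NS$. The Borel–Cantelli lemma gives $c_{n+1}=O(\log t)$ almost surely.

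From some finite round $t_0$ onward, therefore, $c_n\ge c_{n+1}+2$. The $n$ leading workers are then never evicted or overtaken. They form $\mathcal C$. ∎

*Proof of (b).* Neither $\mathcal C$ nor $t_0$ depends on the types or on $\eta$. So the types in $\mathcal C$ form a uniform $n$-subset of $[N]$, whose maximum has mean $n(N+1)/(n+1)$.

We have $|v_t|\le G':=N/(1-\beta_1)$. With probability tending to one as $\eta\to0$, it follows that $x_t>N$ for all $t\le t_0$. Assume this event.

Let $t_1$ be the first time at which $x_t\le b^\dagger-1/2$, and $t_2$ the first time at which $x_t\le b^\dagger-1$. Suppose that $t_2<\infty$. Then

$$t_2-t_1\ge\frac1{2\eta G'}-1 .$$

Since $n\ge2$, some member of $\mathcal C$ has type at most $b^\dagger-1$. All its reports before $t_2$ are positive. Its column therefore forces $v_t\ge0$ for $t_0\le t<t_2$.

Choose $j$ with $N\beta_2^j/(1-\beta_2)<1/2$. Suppose that the worker of type $b^\dagger$ is sampled in a round $t\in[t_1+j,t_2)$. Its new report is at most $-1/2$, its other reports since $t_1$ are negative, and its older reports contribute less than $1/2$. Its column is then negative.

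The memory now holds permanent columns of both signs, so the feasible cone is $\{0\}$. Both signs persist while the model stands still, because $\beta_2>0$. The model never moves again, contradicting $t_2<\infty$.

Thus $t_2<\infty$ requires some worker $i$ to be absent for at least $1/(2\eta G')-1-j$ consecutive rounds, starting $j$ rounds after the model first reaches $b_i-1/2$ or below. For each fixed $i$, that starting round is a stopping time. A union bound shows that the probability is at most

$$N(1-S/N)^{1/(2\eta G')-1-j},$$

which tends to zero as $\eta\to0$. ∎
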